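\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\CMon}{\mathsf{CMon}}
\newcommand{\Optic}{\mathsf{Optic}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\WithEq}{\mathsf{WithEq}}
\newcommand{\Hom}{\mathsf{Hom}}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\hole}{\square}
\newcommand{\opt}[2]{\langle\, #1 \mid #2 \,\rangle}

\title{Open Games, One Hole at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

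\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Atkey et al.\ that open games over a
symmetric monoidal category, with equilibria valued in a commutative monoid and
strategy sets taken up to bijection, form a symmetric monoidal category. Each
axiom to be proved equates two descriptions of one diagram of beads on strands.
We compute the game that such a diagram describes: its equilibrium function is a
sum over the beads, each evaluated in the hole left by cutting it out. The
relation defining optics says that this hole does not depend on the cut, and all
the axioms follow together. The only result the proof imports is Mac Lane's
coherence theorem. The same argument handles best response games.
\end{abstract}

\section{Introduction}

Open games~\cite{GHWZ} can be played in sequence and in parallel, and the theory
rests on the fact that these two operations satisfy the axioms of a symmetric
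monoidal category. Atkey, Gavranovi\'c, Ghani, Kupke, Ledent and Nordvall
Forsberg~\cite[Theorem~34]{AGGKLN} establish this over any symmetric monoidal
category~$\cC$, with equilibria valued in any commutative monoid~$M$.\footnote{Their
statement says ``monoid''. Their proof uses commutativity, and we show in
Section~\ref{sec:main} that it cannot be dropped.} They obtain a symmetric
monoidal category $\Op_\cC$ and an identity-on-objects strict monoidal functor
$\cC\times\cC^\op\to\Op_\cC$. The difficulty lies in the equilibria. A play is an
optic, a context is an optic between optics, and every way of bracketing a
composite game prescribes a different calculation of the context seen by each
component.

The existing proofs we know of compare these calculations one law at a time.
Bolt, Hedges and Zahn~\cite[\S3]{BHZ} do so directly for best response games,
building on Riley's verification of the axioms for
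optics~\cite[Theorem~2.0.12]{Riley}. Hedges~\cite[Proposition~6]{Hedges}
axiomatises contexts so that the proof for concrete games can be repeated. Atkey
et al.\ distribute the work over arrows, bimodules, costrengths, graded arrows
and their colimits; each has its own laws, and several of the verifications are
left to the reader. Capucci, Gavranovi\'c, Hedges and Rischel~\cite{CGHR} give an
economical construction from selection relations, but it produces a different
category, which maps to that of open games.

We replace these verifications by one formula. The argument has three steps:
(i)~the two sides of each axiom have the same diagram, which is just a
permutation with a list of variables on each strand; (ii)~cutting a variable out
of a diagram leaves an optic that does not depend on the cut; and (iii)~the
equilibrium function of a composite is the sum of those of its components, each
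transported along its optic. The sum does not mention a bracketing, so the axioms
hold. None of the intermediate structures of~\cite{AGGKLN} is needed, and we
prove what we use about optics from their definition.

The ingredients have precedents. Our diagrams are a very special case of string
diagrams~\cite{JS}, and Patterson, Spivak and Vagner~\cite{PSV} present symmetric
monoidal categories through wiring diagrams in which the laws hold identically.
Riley~\cite[\S2]{Riley} draws optics as diagrams with a hole and observes that
the position of the cut is immaterial. Families inherit equations in which each
variable occurs once on each side for the reason that subsets
do~\cite{Gautam}, and writing holes as derivatives follows
McBride~\cite{McBride}. Our contribution is the formula of
Theorem~\ref{thm:formula} and its use to obtain all the laws of open games at
once.

\section{Terms and Diagrams}

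We write $f\seq g$ for ``$f$ then $g$'' and let an object stand for its identity.
Categories are not assumed strict, although we omit associators and unitors from
formulas. Strategy sets range over a fixed universe, and quotients are formed in
a larger one containing the categories at hand.

A \emph{word} is a bracketed formal tensor of letters and copies of~$I$. Mac
Lane's coherence theorem~\cite[\S XI.1]{MacLane} says that, once letters are
interpreted in a symmetric monoidal category, all formal composites $U\to V$ of
tensors of structural isomorphisms that induce the same bijection between
occurrences of letters are equal. We call their common value \emph{canonical}. It
is natural in each occurrence.

\begin{definition}[Term]
A \emph{variable} $x:X\to Y$ has a single letter as its source and as its target.
A \emph{term} is a well-typed expression built by $\seq$ and $\otimes$ from
variables and the \emph{constants}
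$\id,\alpha^{\pm1},\lambda^{\pm1},\rho^{\pm1},\sigma$ (indexed by words), with no
variable used twice.
\end{definition}

By a \emph{structure} we mean the data of a symmetric monoidal category, namely
objects, hom-sets, $I$, $\otimes$, $\seq$ and the constants, subject to no
equations. An assignment $f$ of objects to letters and morphisms $f_x$ to
variables gives each term $t$ a value $t(f)$.

\begin{definition}[Diagram]
A \emph{diagram} $U\to V$ between words is a bijection between their occurrences
of letters, in which each matched pair $(X,Y)$ carries a composable list of
variables from $X$ to $Y$ (possibly empty if $X=Y$). We call the pairs
\emph{strands} and the variables \emph{beads}; no bead is repeated.
\end{definition}

Diagrams compose by joining strands and tensor by juxtaposition. Thus every term
has a diagram: a variable is a single bead, and a constant is its bijection with
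no beads. For example, $(x\seq y)\otimes(x'\seq y')$ and
$(x\otimes x')\seq(y\otimes y')$ both have the diagram
\begin{equation}\label{eq:interchange}
\begin{array}{ccccc}
X & \xrightarrow{\;\;x\;\;} & Y & \xrightarrow{\;\;y\;\;} & Z\\
X' & \xrightarrow{\;\;x'\;\;} & Y' & \xrightarrow{\;\;y'\;\;} & Z'.
\end{array}
\end{equation}
The following criterion is standard.

\begin{proposition}\label{prop:criterion}
A structure is a symmetric monoidal category if and only if, under every
assignment, terms with the same diagram have the same value. In that case every
diagram $\Gamma$ has a value $\Gamma(f)$, and evaluation preserves $\seq$,
$\otimes$ and the constants.
\end{proposition}

\begin{proof}
Each axiom equates two terms with the same diagram. For the category laws it is a
single strand. For interchange it is~\eqref{eq:interchange}. For naturality of a
constant it is the bijection of that constant with one bead on each strand. The
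other axioms ($\id\otimes\id=\id$, the inverse laws, $\sigma\seq\sigma=\id$,
pentagon, triangle and hexagon) have no beads, and their two sides induce the same
bijection. So the condition is sufficient.

Conversely, in a symmetric monoidal category put
$\Gamma(f)=\bigl(\bigotimes_w f_w\bigr)\seq\pi_\Gamma$. Here $f_w$ is the
composite along the strand $w$, the tensor is arranged like the source of
$\Gamma$, and $\pi_\Gamma$ is the canonical map of its bijection. This gives
variables and constants their own values. It preserves $\otimes$ by interchange
and coherence. It preserves $\seq$ because, in $\Gamma(f)\seq\Delta(f)$,
naturality moves the strands of $\Delta$ in front of $\pi_\Gamma$, after which
interchange and coherence apply again. By induction, $t(f)$ is the value of the
diagram of~$t$.
\end{proof}

\section{Optics and Cuts}

Optics occur twice in an open game, once as plays and once as contexts. We first
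show that they form a symmetric monoidal category, and then use them to describe
a diagram with one bead missing.

\subsection{The category of optics}

\begin{definition}[Optic~\cite{PS,Riley}]
Let $\cC$ be symmetric monoidal. An \emph{optic} $\opt{l}{r}:(X,S)\to(Y,R)$
consists of a \emph{residual} object $P$ and maps $l:X\to P\otimes Y$ and
$r:P\otimes R\to S$, modulo the equivalence generated by \emph{sliding} a map $u$
between residuals:
\begin{equation}\label{eq:slide}
\opt{l\seq(u\otimes Y)}{r}=\opt{l}{(u\otimes R)\seq r}.
\end{equation}
\end{definition}

These are the elements of $\int^P\cC(X,P\otimes Y)\times\cC(P\otimes R,S)$.
Composition and tensor are
\begin{align}
\opt{l}{r}\seq\opt{l'}{r'}
 &=\opt{l\seq(P\otimes l')}{(P\otimes r')\seq r},\label{eq:ocomp}\\
\opt{l}{r}\otimes\opt{l'}{r'}
 &=\opt{(l\otimes l')\seq(P\otimes\sigma_{Y,P'}\otimes Y')}
       {(P\otimes\sigma_{P',R}\otimes R')\seq(r\otimes r')},\label{eq:otensor}
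\end{align}
both with residual $P\otimes P'$. They are well defined: by interchange and
naturality of $\sigma$, sliding $u$ in an argument slides $u\otimes P'$ or
$P\otimes u$ in the result. A morphism $(f,g)$ of $\cC\times\cC^\op$ gives an
optic $\iota(f,g)=\opt{f}{g}$ with residual~$I$, and sliding $I\otimes I\cong I$
shows that $\iota$ preserves $\seq$ and $\otimes$. Taking as constants the images
of those of $\cC\times\cC^\op$ gives a structure $\Optic(\cC)$.

\begin{proposition}\label{prop:optic}
If $\cC$ is a symmetric monoidal category then so is $\Optic(\cC)$, and $\iota$
is a strict symmetric monoidal functor.
\end{proposition}

\begin{proof}
Assign to each variable $x$ a representative $(P_x,l_x,r_x)$ of an optic. For a
strand $w$ with beads $x_1,\dots,x_m$ put
\[
l_w=l_{x_1}\seq(P_{x_1}\otimes l_{x_2})\seq\cdots\seq
    (P_{x_1}\otimes\dots\otimes P_{x_{m-1}}\otimes l_{x_m}),
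\]
an identity if $m=0$. Evaluate a term $t$ on these representatives
using~\eqref{eq:ocomp} and~\eqref{eq:otensor}. We claim that the first component
of the result is $\bigl(\bigotimes_w l_w\bigr)\seq\pi_t$, where the canonical map
$\pi_t$ collects the $P_x$ on the left, in the order of the variables in $t$, and
puts the ends of the strands in their target order.

This holds for variables and constants. For $s\otimes s'$, use interchange. For
$s\seq s'$, naturality of $\pi_s$ moves each $l_{w'}$ of $s'$ to the end of the
$l_w$ that it continues, and together they form $l_{ww'}$. In both cases the
remaining canonical maps compose to $\pi_t$ by coherence, proving the claim.

Now let two terms with the same diagram evaluate to $(l,r)$ and $(l',r')$, with
target $(Y,R)$. By the claim and coherence, $l'=l\seq(u\otimes Y)$, where $u$ is
the canonical map between the two arrangements of the~$P_x$. Second components
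are computed by the same formulas read in $\cC^\op$, so
$r'=(u^{-1}\otimes R)\seq r$. Sliding $u$ gives $\opt{l'}{r'}=\opt{l}{r}$, and
Proposition~\ref{prop:criterion} applies.
\end{proof}

\subsection{Cutting out a bead}

Let $\cD$ be symmetric monoidal. We read an optic $(U,V)\to(X,Y)$ over $\cD$ as a
morphism $U\to V$ with a hole of type $X\to Y$. There are four ways to put a
morphism $g:W\to Z$ next to a hole of type $U\to V$:
\begin{align*}
[\hole\seq g]&=\opt{U}{g}\quad(W=V), &
[\hole\otimes g]&=\opt{\sigma_{U,W}\seq(g\otimes U)}{\sigma_{Z,V}},\\
[g\seq\hole]&=\opt{g}{V}\quad(Z=U), &
[g\otimes\hole]&=\opt{g\otimes U}{Z\otimes V}.
\end{align*}
The residual is $I$ in the left column and $Z$ in the right column.

\begin{definition}[Cut]
Let $x:X\to Y$ be a bead of a diagram $\Gamma:U\to V$. A \emph{cut at $x$} chooses
a gap on every other strand, either between consecutive beads or at an end, and
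an arrangement of the letters at these gaps into a word~$P$. Deleting $x$ and
severing the other strands at the gaps leaves diagrams $\Gamma^-:U\to P\otimes X$
and $\Gamma^+:P\otimes Y\to V$. For an assignment $f$ in $\cD$, put
\[
\partial_x\Gamma(f)=\opt{\Gamma^-(f)}{\Gamma^+(f)}:(U,V)\to(X,Y).
\]
We write $\partial_x t(f)$ when $\Gamma$ is the diagram of a term $t$.
\end{definition}

\begin{lemma}\label{lem:cut}
The optic $\partial_x\Gamma(f)$ does not depend on the cut. Moreover
$\partial_x x(f)=\id$, and if $x$ occurs in $t$ and $*$ is either $\seq$ or
$\otimes$, then, whenever the terms are defined,
\begin{equation}\label{eq:chain}
\partial_x(t*s)(f)=[\hole*s(f)]\seq\partial_x t(f),\qquad
\partial_x(s*t)(f)=[s(f)*\hole]\seq\partial_x t(f).
\end{equation}
\end{lemma}

\begin{proof}
Any two cuts are connected by steps that move one gap past one bead or
rearrange~$P$. The two cuts in such a step leave pieces of the form
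\[
\bigl(\Delta\seq(u\otimes X),\ \Delta'\bigr)\qquad\text{and}\qquad
\bigl(\Delta,\ (u\otimes Y)\seq\Delta'\bigr),
\]
where $u$ is a diagram with one bead or none. After evaluation
(Proposition~\ref{prop:criterion}) these are the two sides of~\eqref{eq:slide}.

Cutting $x$ out of itself leaves the identity optic. For~\eqref{eq:chain}, take a
cut of $t$ with value $\opt{l}{r}$ and residual $P$, and write $g=s(f):W\to Z$.
In $t\seq s$ and $s\seq t$ keep the same gaps. This gives
\[
\opt{l}{r\seq g}\qquad\text{and}\qquad\opt{g\seq l}{r}.
\]
In $t\otimes s$ and $s\otimes t$ also cut each strand of $s$ at its target, with
residual $Z\otimes P$. This gives
\[
\opt{\sigma\seq(g\otimes l)}{(Z\otimes r)\seq\sigma}\qquad\text{and}\qquad
\opt{g\otimes l}{Z\otimes r}.
\]
By~\eqref{eq:ocomp} these four optics are the right-hand sides
of~\eqref{eq:chain}.
\end{proof}

\section{Games with Coefficients}

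All we need to know about equilibrium functions is that they can be added and
pulled back along optics. So fix a symmetric monoidal category $\cD$ and a
functor $B:\Optic(\cD)^\op\to\CMon$ into commutative monoids, written additively.
An optic $o:(U,V)\to(X,Y)$ sends $b\in B(X,Y)$ to $o\cdot b\in B(U,V)$, and
$(o\seq o')\cdot b=o\cdot(o'\cdot b)$.

\begin{definition}[$B$-game]
A \emph{$B$-game} $X\to Y$ is a family $(f_j,b_j)_{j\in J}$ of elements of
$\cD(X,Y)\times B(X,Y)$, taken up to bijective reindexing of the set $J$ of
\emph{strategies}. Sequential and parallel composition are given by one formula,
in which $*$ is $\seq$ or $\otimes$:
\begin{equation}\label{eq:game}
(f_j,b_j)_{j\in J}*(g_k,d_k)_{k\in K}
=\bigl(f_j*g_k,\ \ [\hole*g_k]\cdot b_j+[f_j*\hole]\cdot d_k\bigr)_{(j,k)\in J\times K}.
\end{equation}
A morphism $f$ of $\cD$ gives the one-strategy game $(f,0)$, and the constants
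are the games given by the constants of~$\cD$.
\end{definition}

Formula~\eqref{eq:game} respects reindexing, so $B$-games form a structure with
the same objects as~$\cD$.

\begin{theorem}\label{thm:formula}
Let $\cD$ be symmetric monoidal and $B:\Optic(\cD)^\op\to\CMon$ a functor. Assign
a $B$-game $G_x=(f_{x,i},b_{x,i})_{i\in J_x}$ to each variable $x$ of a term~$t$.
For $j\in\prod_x J_x$, let $f_j$ be the assignment $x\mapsto f_{x,j_x}$ in~$\cD$.
Then
\begin{equation}\label{eq:formula}
t(G)=\Bigl(t(f_j),\ \ \sum_x\partial_x t(f_j)\cdot b_{x,j_x}\Bigr)_{j\in\prod_x J_x}.
\end{equation}
Consequently $B$-games form a symmetric monoidal category, and $f\mapsto(f,0)$ is
a faithful, identity-on-objects, strict symmetric monoidal functor from $\cD$
into it.
\end{theorem}

\begin{proof}
We use induction on $t$. For a variable, \eqref{eq:formula} holds because
$\partial_x x(f_j)=\id$. For a constant, the product and the sum are empty. Let
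$t=s*s'$. Each variable of $t$ lies in exactly one of $s$ and $s'$, so $t(G)$ is
indexed by $\prod_x J_x$. Fix an index $j$ and drop it from the notation.
By~\eqref{eq:game} and the induction hypothesis, the first component is
$s(f)*s'(f)=t(f)$, and the second is
\[
[\hole*s'(f)]\cdot\sum_{x\text{ in }s}\partial_x s(f)\cdot b_x
\;+\;[s(f)*\hole]\cdot\sum_{x\text{ in }s'}\partial_x s'(f)\cdot b_x
\;=\;\sum_{x\text{ in }t}\partial_x t(f)\cdot b_x .
\]
The equality uses additivity and functoriality of $B$, followed
by~\eqref{eq:chain}. This proves~\eqref{eq:formula}.

By Proposition~\ref{prop:criterion} for $\cD$ and Lemma~\ref{lem:cut}, the
right-hand side of~\eqref{eq:formula} depends on $t$ only through its diagram.
Proposition~\ref{prop:criterion} therefore shows that $B$-games form a symmetric
monoidal category. The map $f\mapsto(f,0)$ is injective, preserves the constants
by definition, and preserves $\seq$ and $\otimes$ because $o\cdot0=0$.
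\end{proof}

\begin{example}
In~\eqref{eq:interchange}, let $x,y,x',y'$ play $f,g,f',g'$. Computing the two
sides of the interchange law by~\eqref{eq:game} transports the coefficient of
$x'$ along
\[
\opt{(f\seq g)\otimes X'}{Z\otimes g'}\qquad\text{and}\qquad
\opt{f\otimes X'}{g\otimes g'}
\]
respectively. These are the cuts at $x'$ that sever the upper strand just after
$y$ and just before~$y$.
\end{example}

\section{Open games over a monoidal category}\label{sec:main}

We now choose $\cD$ and $B$ so that $B$-games are the open games
of~\cite[\S5]{AGGKLN}.

\begin{definition}[Open game]
Let $\cC$ be symmetric monoidal, let $M$ be a commutative monoid, and put
$\cD=\Optic(\cC)$. For objects $X,Y$ of $\cD$, the set of \emph{contexts} is
\[
K(X,Y)=\Optic(\cD)\bigl((I,I),(X,Y)\bigr).
\]
An \emph{open game} $X\to Y$ is a family of pairs $(f_j,b_j)$, with
$f_j\in\cD(X,Y)$ and $b_j:K(X,Y)\to M$, taken up to bijective reindexing.
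\end{definition}

These are the elements of $\Fam(\WithEq(\Optic(\Hom_\cC)))(X,Y)$
in~\cite{AGGKLN}, where contexts are written with their two arguments in the
opposite order.

\begin{theorem}[{\cite[Theorem~34]{AGGKLN}}]\label{thm:main}
For every symmetric monoidal category $\cC$ and commutative monoid $M$, open
games form a symmetric monoidal category
$\Op_\cC=\Fam(\WithEq(\Optic(\Hom_\cC)))$, and $(f,g)\mapsto(\iota(f,g),0)$ is an
identity-on-objects strict symmetric monoidal functor
$\cC\times\cC^\op\to\Op_\cC$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:optic}, used twice, $\cD$ and $\Optic(\cD)$ are
symmetric monoidal categories. Hence $B(X,Y)=M^{K(X,Y)}$, with pointwise addition
and $(o\cdot b)(c)=b(c\seq o)$, is a functor $\Optic(\cD)^\op\to\CMon$. Its
$B$-games are the open games. Apply Theorem~\ref{thm:formula} and compose the
resulting functor with~$\iota$.

It remains to see that the operations are those of~\cite{AGGKLN}. The constants
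and the operations on strategies and plays are the same by definition. At a
context $\opt{h}{k}$ with residual $P$, formula~\eqref{eq:game} gives
$(f,b)\seq(g,d)$ the equilibrium value
\[
b\bigl(\opt{h}{(P\otimes g)\seq k}\bigr)+d\bigl(\opt{h\seq(P\otimes f)}{k}\bigr),
\]
which is their composition. It gives $Z\otimes(f,b)$ the value of $b$ at the same
pair $(h,k)$ read with residual $P\otimes Z$, which is their left strength. These
determine the tensor, since
$G\otimes H=\sigma\seq(X'\otimes G)\seq\sigma\seq(Y\otimes H)$ for $G:X\to Y$ and
$H:X'\to Y'$.
\end{proof}

Our wording differs from that of~\cite{AGGKLN} in two places, and neither loses
generality. First, $M$ must be commutative. The set $K(I,I)$ is nonempty, so the
one-strategy games $(\id_I,\,c\mapsto m)$ form a copy of $M$ under composition,
and endomorphisms of the unit commute in any monoidal category. Second, the
functor from $\cC\times\cC^\op$ is called an embedding there. Its factor
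$\Optic(\cC)\to\Op_\cC$ is faithful by Theorem~\ref{thm:formula}, but the
composite need not be. For $\cC=(\Set,\times)$, sliding $\emptyset\to1$ shows that
$\iota(\id_\emptyset,g):(\emptyset,S)\to(\emptyset,R)$ is the same optic for all
$g:R\to S$.

\section{Further variants}

Theorem~\ref{thm:formula} allows any symmetric monoidal category of plays and any
functor of coefficients. We record two more consequences.

\begin{example}[Best responses]
Let a game consist of plays $(f_j)_{j\in J}$ and coefficients
$(b_{j,j'})_{j,j'\in J}$, again up to bijection of~$J$. Compose strategies and
plays as in~\eqref{eq:game}, and take the coefficient at $((j,k),(j',k'))$ to be
\[
[\hole*g_k]\cdot b_{j,j'}+[f_j*\hole]\cdot d_{k,k'}.
\]
By induction, the play of a term at $j$ and its coefficient at $(j,j')$ form its
value on the one-strategy $B$-games $(f_{x,j_x},b_{x,j_x,j'_x})$. This value
depends only on the diagram, so we again obtain a symmetric monoidal category.
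With $B$ as in Section~\ref{sec:main} and $M$ the Booleans under conjunction,
$b_{j,j'}(c)$ says that $j'$ is a best response to $j$ in the context~$c$, as
in~\cite{BHZ}.
\end{example}

\begin{example}[Bimodules]
Let $B$ be a commutative strong bimodule over a symmetric monoidal category
$\cD$, with a compatible commutative monoid structure, in the sense
of~\cite[Definitions~17--19]{AGGKLN}. Write its actions by juxtaposition and its
left strength as $P\otimes b$. Following Pastro and Street~\cite{PS}, put
$\opt{l}{r}\cdot b=l\,(P\otimes b)\,r$. Commutativity of the bimodule says that
\[
(u\otimes X)\,(P'\otimes b)=(P\otimes b)\,(u\otimes Y)
\qquad\text{for } u:P\to P',\ b\in B(X,Y),
\]
so this respects sliding. It is functorial by~\eqref{eq:ocomp}, since the actions
are strong and the strength is associative and unital. It is additive since the
actions and the strength are. The one-strategy $B$-games contain the constants
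and are closed under~\eqref{eq:game}, so they form a symmetric monoidal category
with hom-sets $\cD(X,Y)\times B(X,Y)$. This is the category given by the
commutative case of~\cite[Theorem~20]{AGGKLN}.
\end{example}

\section{Conclusions and further questions}

Open games satisfy the symmetric monoidal axioms because the context seen by a
component is determined by its place in a diagram. Different bracketings cut the
diagram in different places, and optics identify the results. Since the axioms
involve only beads on strands, coherence is enough to turn this observation into
a proof.

The framework of~\cite{AGGKLN} also treats noncommutative arrows and general
graded bimodules, and uses the latter for games whose equilibria are predicates
on distributions of strategies. Theorem~\ref{thm:main} does not depend on those
results, and we have not reproved them. It would be useful to know whether these
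probabilistic games admit a formula like~\eqref{eq:formula}.

\end{document}
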